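# Convergence and Divergence of the Coordinatewise Stochastic GMM Sampler for Group Means

Claude

*Autonomous unpublished manuscript*

The stochastic generalized method of moments (GMM) sampler updates one parameter at a time while holding the centered covariance matrix of the moments at its current value. It has no prescribed target distribution, and we ask whether it converges on a fixed dataset. We study the comparison of group means, with exact draws, an unrestricted parameter space, and nonconstant responses in every group. For two groups and a 0/1 covariate, we give the answer for all group sizes. The sampler is geometrically ergodic if the reference group is larger, transient if the sizes are equal, and null recurrent if the reference group is smaller by one observation. Whenever the reference group is smaller, one explicit index determines the existence of a stationary distribution, its finite moments, and the exponent of convergence. For three or more groups parameterized by their means, the sampler diverges geometrically with probability one if every group holds less than half of the data. This divergence persists as the sample size grows, so the published consistency theorem needs further conditions for the coordinatewise implementation.

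**Key Words:** Drift condition; Gibbs sampling; Lamperti problem; Null recurrence; One-way layout; Transience.

## 1. INTRODUCTION

The generalized method of moments (GMM) bases inference on moment conditions rather than on a likelihood (Hansen 1982). Chernozhukov and Hong (2003) and Yin (2009) replaced minimization of the GMM criterion by Metropolis sampling. Yin, Ma, Liang, and Yuan (2011) simplified the sampling by freezing the covariance matrix of the moments during each conditional draw. Their Theorem 1 states that the mean and variance of the draws approach the classical estimator and its variance as the sample size and the number of draws increase. Tanaka (2018) found a version of this stochastic GMM sampler to be numerically stable in simulations, and Tanaka (2025) used the frozen-covariance normal distribution as a delayed acceptance proposal.

The sampler resembles a Gibbs sampler, but each conditional distribution depends on the value that it replaces. Nothing in the construction guarantees a stationary distribution. To our knowledge, whether one exists has not been studied. The closest result is that of Hansen and Lee (2021), who gave conditions under which the deterministic GMM iteration, with all parameters updated together, is a contraction. Ordinary Gibbs samplers fail to be positive recurrent when the posterior is improper (Hobert and Casella 1998), and their rates can depend on the parameterization (Papaspiliopoulos and Roberts 2008). Those analyses start from a joint density, which is unavailable here.

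In this article, we answer the question completely for the two-sample problem with a 0/1 covariate. The answer depends only on the two group sizes, and one additional observation can change it however large the sample is. With three or more groups, divergence occurs over an open set of group proportions.

The most delicate case leads to a random walk with asymptotically vanishing drift, as studied by Lamperti (1963). Georgiou and Wade (2014) and Lo and Wade (2017) treated such walks with a finite internal state. From the latter we borrow the use of a change of variable and a corrected power function. Here the internal state is unbounded, and in other directions one update can square the distance from the estimator, so a separate global argument is required.

Section 2 derives the updates for the one-way layout, and Section 3 states the results. Section 4 evaluates them for several designs. Section 5 describes a remedy and the limits of the analysis. The proofs are in the Appendix.

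## 2. STOCHASTIC GMM SAMPLER FOR GROUP MEANS

Let the responses $Y_1,\dots,Y_n$ fall into groups $j=0,\dots,J$. Group $j$ has size $n_j\ge2$, share $p_j=n_j/n$, mean $\bar Y_j$, and variance $s_j^2$, computed with divisor $n_j$. We assume throughout that every $s_j^2>0$.

The vector of group means is modeled as $\mu=A\beta$, where the rows of $A$ are the covariate vectors of the groups. We consider two codings:

- *Dummy coding:* $\mu_0=\beta_0$ and $\mu_j=\beta_0+\beta_j$ for $j\ge1$, so that group 0 is the reference.
- *Cell-means coding:* $\mu_j=\beta_j$ for all $j$.

With covariate vector $Z_i$, the moment function is $u_i(\beta)=Z_i(Y_i-\beta^TZ_i)$. As in Yin et al. (2011), let

$$U_n(\beta)=\frac1n\sum_{i=1}^nu_i(\beta),\qquad \Sigma_n(\beta)=\frac1{n^2}\sum_{i=1}^nu_i(\beta)u_i^T(\beta)-\frac1nU_n(\beta)U_n^T(\beta).$$

The classical GMM estimator $\beta^*$ is the least squares estimator. The coordinatewise sampler in their Section 3 proceeds as follows.

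1. Choose $\beta^{(0)}$.
2. For $j=0,\dots,J$ in turn, let $\beta$ be the current value. Replace it by a vector $\tilde\beta$ that differs only in coordinate $j$, drawing that coordinate from the density on the real line proportional to $\exp\{-U_n^T(\tilde\beta)\Sigma_n^{-1}(\beta)U_n(\tilde\beta)/2\}$.
3. Repeat step 2, and let $\beta^{(k)}$ be the value after $k$ sweeps.

Inference uses the sample mean $\widehat\beta$ and sample covariance matrix $\widehat\Gamma$ of $\beta^{(1)},\dots,\beta^{(K)}$.

Put $\delta=A(\beta-\beta^*)$, so that $\delta_j=\mu_j-\bar Y_j$, and let $D=\mathrm{diag}(n_j)$. Then $U_n=-n^{-1}A^TD\delta$ and $\Sigma_n=n^{-2}A^TD\,\Omega(\delta)DA$, where

$$\Omega(\delta)=\mathrm{diag}\Big(\frac{s_j^2+\delta_j^2}{n_j}\Big)-\frac{\delta\delta^T}{n}.\tag{2.1}$$

This matrix is positive definite by the Cauchy–Schwarz inequality. Each update draws from $N\{0,\Omega(\delta)\}$ conditioned on the line through $\delta$ in the direction of a column $v$ of $A$. By the Sherman–Morrison formula, it replaces $\delta$ by $\delta-tv$, where

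$$t\sim N\Big(\frac{S_1}{S_1^2+S_0S_2},\ \frac{S_0}{n(S_1^2+S_0S_2)}\Big),\qquad (S_0,S_1,S_2)=\sum_j\frac{p_j\,(s_j^2,\ v_j\delta_j,\ v_j^2)}{s_j^2+\delta_j^2}.\tag{2.2}$$

Write $x_j=\delta_j/s_j$. If only $\mu_j$ moves, (2.2) becomes

$$x_j'=-\Big(\frac n{N_j}-1\Big)x_j+\Big\{\frac1{n_j}+\Big(\frac1{n_j}-\frac1{N_j}\Big)x_j^2\Big\}^{1/2}\xi,\qquad N_j=n_j+\sum_{i\ne j}\frac{n_i}{1+x_i^2},\tag{2.3}$$

with $\xi$ standard normal.

## 3. CONVERGENCE PROPERTIES

An informal argument explains why the group sizes matter. Under cell-means coding and far from $\beta^*$, the combination $\sum_ju_{ij}/\delta_j$ is close to $-1$ for every observation $i$. Its centered variance is nearly zero, so the next update sets its sample mean nearly to zero:

$$\sum_jp_j\,\delta_j'/\delta_j\approx0.$$

If only $\delta_j$ can move, it is multiplied by about $-(1-p_j)/p_j$. This is an expansion when $p_j<1/2$. With two groups, every update multiplies $\delta_1/\delta_0$ by about $-n_0/n_1$, under either coding.

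For two groups, define

$$\rho=\frac{n_0}{n_1},\qquad \kappa=(1+\rho)\{\rho(n_1-n_0)-1\}.$$

**Theorem 1.** *Consider two groups with dummy coding and any initial value.*

*(a) If $n_0>n_1$, the sampler is geometrically ergodic, and its stationary distribution has finite variance.*

*(b) If $n_0=n_1$, then $\|\beta^{(k)}\|\to\infty$ almost surely. With positive probability the divergence is geometrically fast.*

*(c) If $n_0<n_1$, the sampler is Harris recurrent. It is null recurrent if $\kappa\le0$, that is, if $n_1=n_0+1$ or $(n_0,n_1)=(2,4)$. If $\kappa>0$, it has a stationary distribution $\pi$ with the following properties.*

- *For $s>0$, each of $\beta_0$ and $\beta_1$ has a finite absolute moment of order $s$ under $\pi$ if and only if $s<\kappa$.*
- *The total variation distance between the law of $\beta^{(k)}$ and $\pi$ is $o(k^{-t})$ for every $t<\kappa/2$, and is not $O(k^{-t})$ for any $t>\kappa/2$.*

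If $n_1=n_0+2$, then $\kappa=(1+\rho)(2\rho-1)<2$. Thus, for every $n_0\ge3$, the differences $n_1-n_0=-1,0,1,2$ produce geometric convergence, transience, null recurrence, and infinite stationary variance, respectively. As $n_1\to\infty$ with $n_0$ fixed, $\kappa$ tends to $n_0-1$, the tail index of Student's distribution for the reference group.

For more groups, let $p=\max_jp_j$ and $m=\min_jn_j$.

**Theorem 2.** *Consider three or more groups.*

*(a) Under cell-means coding with $p<1/2$, from any initial value and for every $j$,*

$$\frac{\beta_j^{(k+1)}-\beta_j^*}{\beta_j^{(k)}-\beta_j^*}\ \longrightarrow\ -\frac{n-n_j}{n_j}\quad\text{almost surely.}$$

*Moreover, let $L>(1-2p)^{-1/2}$ and $1<\theta<\Lambda=(1-p)L^2/(1+pL^2)$. If every $|x_j^{(0)}|\ge L$, then all these ratios, for all $j$ and $k\ge0$, are at most $-\theta$ with probability at least*

$$1-(J+1)\sum_{k=0}^\infty\exp\Big\{-\frac{m^2L^2(\Lambda-\theta)^2\theta^{2k}}{2n}\Big\}.\tag{3.1}$$

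*(b) Under dummy coding with $p_0=p<1/2$, we have $\|\beta^{(k)}\|\to\infty$ almost surely from any initial value.*

*(c) Under cell-means coding with $p>1/2$, put $\varrho=(1-p)/p$. The sampler is geometrically ergodic if*

$$\varrho+m^{-1/2}+\frac2{np(1-\varrho^2)}<1.\tag{3.2}$$

For fixed positive shares with $p>1/2$, condition (3.2) holds in all large samples. The threshold $1/2$ is therefore sharp under cell-means coding. Theorems 1(b) and 2(b) together show that the sampler is transient in every balanced one-way layout with dummy coding.

**Corollary 1.** *Let the observations be independent and identically distributed, with positive group probabilities whose maximum $\bar p$ is below $1/2$. Let the groups have population means $\mu_j^0$ and variances $\sigma_j^2\in(0,\infty)$. Use cell-means coding and a fixed initial value with $|\beta_j^{(0)}-\mu_j^0|>\sigma_j(1-2\bar p)^{-1/2}$ for all $j$. Then, as $n\to\infty$ and $K\to\infty$ at any relative rate, both $|\widehat\beta_j-\beta_j^*|$ and $\widehat\Gamma_{jj}$ tend to infinity in probability for every $j$.*

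The variance of the moment function is a polynomial in $\beta$ in this model, so the stated assumptions of Theorem 1 of Yin et al. (2011) hold. For the coordinatewise implementation, that theorem therefore requires additional restrictions.

## 4. NUMERICAL ILLUSTRATIONS

The numbers in this section are evaluated from the theorems. No simulation is involved.

### 4.1 TWO GROUPS

Table 1 shows the effect of enlarging the second group when the reference group has 50 observations.

Table 1. Behavior of the sampler under dummy coding with $n_0=50$.

| $n_1$ | $\kappa$ | Behavior | Stationary variance |
|---|---|---|---|
| 49 | – | Geometrically ergodic | Finite |
| 50 | – | Transient | No stationary distribution |
| 51 | −0.04 | Null recurrent | No stationary distribution |
| 52 | 1.81 | Polynomial rate, exponent 0.91 | Infinite |
| 53 | 3.56 | Polynomial rate, exponent 1.78 | Finite |
| 100 | 36 | Polynomial rate, exponent 18 | Finite |

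If 100 subjects are assigned to two groups by fair coin tosses, the transient split $(50,50)$ has probability 0.080. The infinite-variance split $(49,51)$ has probability 0.078.

### 4.2 THREE GROUPS

Consider three groups of 100 observations under cell-means coding. Suppose that each group mean is at least three within-group standard deviations from zero, and start at $\beta^{(0)}=0$. We may take $L=3$, $\Lambda=1.5$, and $\theta=1.2$, for which (3.1) exceeds 0.99999. With at least this probability, a burn-in of 100 sweeps leaves every coordinate more than $2\times10^8$ standard deviations from its estimate.

## 5. DISCUSSION

We have shown that the coordinatewise stochastic GMM sampler can lack a stationary distribution in a correctly specified and strongly identified linear model. In the one-way layout, drawing the whole vector at once removes the problem. This block form is also described by Yin et al. (2011). It draws $\delta'\sim N\{0,\Omega(\delta)\}$, so that

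$$E(\delta_j'^2\mid\delta)=s_j^2/n_j+(1/n_j-1/n)\delta_j^2.$$

Criterion (D3) below, with $V=1+\|\delta\|^2$, gives geometric ergodicity for all group sizes and both codings. The stationary variance of $\mu_j$ is $s_j^2/(n_j-1+p_j)$. The block and coordinatewise forms are thus not interchangeable.

Our results concern exact draws on an unbounded space. They do not say how long a chain started near $\beta^*$ stays there, so they are compatible with good performance in finite runs. We have not treated additional continuous covariates. For three or more groups, the cases outside Theorem 2, including $p=1/2$, remain open.

## APPENDIX: PROOFS

### A.1 CONVENTIONS AND STANDARD CRITERIA

Primes denote the next state, expectations are conditional on the current state, and $R$ is the norm of the current state. Constants $c,C>0$ and $\gamma<1$ may change from line to line but do not depend on the state. We write $X=O_*(f)$ if $(E|X|^s)^{1/s}\le C_sf$ for every $s\ge1$.

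A quantity is *negligible* if it is $O(R^{-s})$ for every $s$. By Hölder's inequality, an event of negligible probability contributes negligibly to the moments of any variable that is $O_*$ of a polynomial in $R$. We put $[t]_a^b=\min\{\max(t,a),b\}$.

A full sweep, in any order, has a positive continuous transition density. Its kernel $Q$ is therefore irreducible and aperiodic, and compact sets are small. Let $V\ge1$ tend to infinity with $R$, and let $V$ and $QV$ be locally bounded. In the following criteria, the inequality is required only outside a compact set.

- **(D1)** If $QV\le V$, the chain is Harris recurrent (Meyn and Tweedie 2009, Theorem 9.1.8).
- **(D2)** If $QV\le V-cV^{1-2/\alpha}$ with $\alpha>2$, there is a stationary distribution that integrates $V^{1-2/\alpha}$. The total variation distance to it is $o(k^{1-\alpha/2})$ (Meyn and Tweedie 2009, Theorem 14.0.1; Jarner and Roberts 2002, Theorem 3.6).
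- **(D3)** If $QV\le\gamma V$, the chain is geometrically ergodic and its stationary distribution integrates $V$ (Meyn and Tweedie 2009, Theorem 15.0.1).

The rates hold for any initial law that integrates $V$, as is seen by adjoining a starting state that jumps to this law. We also use an elementary criterion.

- **(T)** Suppose that for every ball there is a nonempty open set from which the chain avoids the ball forever with probability at least $1/2$. Then the chain tends to infinity almost surely.

Indeed, the open set is entered in one step from the ball with probability bounded below, so the number of visits to the ball has a geometric tail.

### A.2 ONE SWEEP WITH TWO GROUPS

Let $P_0$ and $P_1$ be the kernels of the intercept and slope updates. The sampler has kernel $P_0P_1$. We study the states just after the intercept updates, which form a chain with kernel $Q=P_1P_0$ and a normal initial law.

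Conclusions transfer between the two chains. From a compact set, either update lands in a fixed larger compact set with probability at least $1/2$. Hence, almost surely, one chain tends to infinity if and only if the other does, and Harris recurrence is shared. Stationary distributions correspond through $\pi=\tilde\pi P_1$ and $\tilde\pi=\pi P_0$. The total variation distances interlace, because applying a kernel cannot increase them.

Write $z=(x,y)=(\delta_0,\delta_1)$ and $r=y/x$, with $r=\infty$ if $x=0$. Set

$$\nu=n\rho,\qquad a=\nu s_0^2/n_0,\qquad b=\nu s_1^2/n_1,\qquad\tau^2=b/\nu.$$

Note that $\nu>2$. By (2.1), $\nu\Omega(z)=\mathrm{diag}(a,b)+(x,-\rho y)^T(x,-\rho y)$. Let $\xi_1,\xi_2$ be independent standard normal variables. The slope update conditions on $x$ and replaces $y$ by

$$\tilde y=-\rho\lambda y+\{\tau^2+\rho^2(1-\lambda)y^2/\nu\}^{1/2}\xi_1,\qquad\lambda=\frac{x^2}{a+x^2}.\tag{A.1}$$

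The intercept update conditions on $x'-y'=x-\tilde y$. With $\ell=x+\rho\tilde y$ and $d=a+b+\ell^2$, it gives

$$z'=T\cdot(x,-\rho\tilde y)+e,\qquad T=\frac{(x-\tilde y)\ell}{d},\qquad e=\frac{x-\tilde y}{d}(a,-b)+\sigma\xi_2(1,1),\tag{A.2}$$

where $\sigma^2=(ab+bx^2+a\rho^2\tilde y^2)/(\nu d)$. In particular, $z'=O_*(1+R^2)$ everywhere. Define

$$T_0(r)=\frac{1+\rho r}{1-\rho^2r},\qquad T_0(\infty)=-1/\rho.$$

**Lemma A.1.** *Let $R\to\infty$ with $r$ in a compact set $\mathcal K\subset\mathbb R$.*

*(i) We have $\tilde y=-\rho y+O_*(1)$.*

*(ii) If $\rho^{-2}\notin\mathcal K$, then $z'=T_0(r)(x,\rho^2y)+O_*(1)$.*

*(iii) If $-1/\rho\notin\mathcal K$, then $\Pr(|r'-\rho^2r|>\epsilon)=O(R^{-3/4})$ for every $\epsilon>0$.*

*Proof.* Part (i) follows from $1-\lambda=O(R^{-2})$.

For (ii), we have $\ell=x(1-\rho^2r)+O_*(1)$. Off an event of negligible probability, $|\ell|\asymp R$ and $|\tilde y|\le CR$. Hence $T=T_0(r)+O_*(1/R)$ and $e=O_*(1)$.

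For (iii), note that $\ell$ is normal with variance at least $\rho^2\tau^2$. Off an event of probability $O(R^{-3/4})$, we have $|\ell|\ge R^{-3/4}$ and $|\xi_1|,|\xi_2|\le\log R$. Then $|x-\tilde y|\asymp R$ and $\|e\|\le CRd^{-1/2}\log R$, so that

$$\frac{\|e\|}{|Tx|}\le\frac{Cd^{1/2}\log R}{R|\ell|}=o(1).$$

Thus $r'=-\rho\tilde y/x+o(1)=\rho^2r+o(1)$. ∎

### A.3 PROOF OF THEOREM 1(a)

Here $\rho>1$. Fix $1/\rho<h'<h<1$.

*Step 1: The region $|r|\ge h'$.* For large $R$, (A.1) gives $\tilde y/y=-\rho+O_*\{1/(1+|x|)\}$. Since $\rho h'>1$, the event $\mathcal E=\{|\tilde y|\ge|x|\}$ fails with probability $O\{(1+|x|)^{-s}\}$ for every $s$. Off $\mathcal E$ we have $\|z'\|\le C(1+x^2)(1+|\xi_2|)$. On $\mathcal E$ we have $|\ell|\ge(\rho-1)|\tilde y|$, so $|T|\le C$ and $\|e\|\le C(1+|\xi_2|)$. Therefore

$$z'=T1_{\mathcal E}\cdot(x,-\rho\tilde y)+O_*(1),\qquad x'=O_*(1+|x|),\qquad y'=O_*(|y|).\tag{A.3}$$

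These bounds supply the uniform integrability needed in this step.

Let $w=x^2/a$ and $c_0=\rho^{-2}-1/\nu$. We have $c_0>1/\nu$, because $n>n_0\ge2\rho$. For a function $\psi$ of $x$, define

$$\mathcal L\psi(x)=\rho^2\{\lambda^2+(1-\lambda)/\nu\}\,E\psi\{-x/\rho+(a/\nu)^{1/2}\xi_2\}.$$

Since $\lambda=w/(1+w)$, direct calculation gives

$$\mathcal L(c_0+w)=\frac{w^2}{1+w}+\frac1\nu\le w+\frac1\nu,\qquad\mathcal L(w^2)\le\frac{w^2}\rho+C.$$

For small $\epsilon>0$, the function $\psi=c_0+w+\epsilon w^2$ thus satisfies $\mathcal L\psi\le\psi-c(1+w^2)\le\gamma\psi$. Put

$$V_1(z)=y^2\psi(x)\big([\,|r|\,]_{h'}^H\big)^{-N}.$$

Consider a sequence of states in the region with $R\to\infty$. After passing to a subsequence, there are two cases.

- *The coordinate $x$ has a finite limit $x_\infty$.* Then $\tilde y/y$ converges to a nondegenerate normal variable. Almost surely, $y'/\tilde y\to1$, $x'\to-x_\infty/\rho+(a/\nu)^{1/2}\xi_2$, and $|r'|\to\infty$. Hence $QV_1/V_1\to\mathcal L\psi(x_\infty)/\psi(x_\infty)\le\gamma$.
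- *We have $|x|\to\infty$ and $r\to r_0$, possibly infinite.* Then $x'/x\to T_0(r_0)\ne0$ and $y'/y\to\rho^2T_0(r_0)$ in probability. Hence
$$\frac{QV_1}{V_1}\to\rho^4T_0(r_0)^6\left(\frac{[\,|r_0|\,]_{h'}^H}{[\,\rho^2|r_0|\,]_{h'}^H}\right)^N.$$

The factor $\rho^4T_0^6$ is bounded in the region and equals $\rho^{-2}$ at infinity. Choose $H$ so that it is at most $1/\rho$ for $|r_0|\ge H/\rho^2$. For smaller $|r_0|$ the last factor is $\rho^{-2N}$, and we choose $N$ large. It follows that $QV_1\le\gamma V_1$ when $|r|\ge h'$ and $R$ is large.

*Step 2: The region $|r|\le h'$.* Let $\phi(y)=E|y+\zeta|^{-1/2}$ with $\zeta\sim N\{0,\tau^2/(\rho^2-1)\}$. This function is positive, continuous, bounded, and asymptotic to $|y|^{-1/2}$. Adding normal variances shows that

$$E\phi\{\rho^2y+\tau(\xi_2-\rho\xi_1)\}=\phi(y)/\rho.$$

For $0<\eta<h'$, put

$$W(z)=|x-y|^{13}\phi(y)g(|r|),\qquad g(t)=\{h-\max(t,\eta)\}_+^{N'}.$$

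Then $W\ge cR^{25/2}$ far out in the region. Consider a sequence with $R\to\infty$ and $r\to r_0\in[-h',h']$. After passing to a subsequence, there are four cases.

- *The coordinate $y$ has a finite limit $y_\infty$.* Then $y'\to\rho^2y_\infty+\tau(\xi_2-\rho\xi_1)$ and $r'\to0$, so $QW/W\to1/\rho$.
- *We have $|y|\to\infty$ and $r_0\notin\{\rho^{-2},-1/\rho\}$.* Lemma A.1(ii) gives $y'/y=\rho^2T_0(r)+O_*(1/|y|)$, and so
$$\frac{QW}W\to\Big|\frac{1+\rho r_0}{1-r_0}\Big|^{13}\,|\rho^2T_0(r_0)|^{-1/2}\,\frac{g(\rho^2|r_0|)}{g(|r_0|)}.$$
The product of the first two factors is bounded and tends to $1/\rho$ as $r_0\to0$. Choose $\eta$ so that it is at most $\rho^{-1/2}$ for $|r_0|\le\eta$. The last factor never exceeds one. For $|r_0|\ge\eta$ it is at most $\{1-(\rho^2-1)\eta\}_+^{N'}$, and we choose $N'$ large.
- *We have $r_0=\rho^{-2}$.* Lemma A.1(iii) gives $\Pr(|r'|<h)=O(R^{-3/4})$. Since $x'-y'=O_*(R)$, Hölder's inequality gives $QW=O(R^{13-2/3})=o(W)$.
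- *We have $r_0=-1/\rho$.* The main term in Lemma A.1(ii) lies in the cone $\{|y|\ge|x|\}$. Every $z'$ with $W(z')>0$ is at distance at least $c\|z'\|$ from this cone. Hence $QW=O(1)$.

Thus $QW\le\gamma W$ when $|r|\le h'$ and $R$ is large.

*Step 3: Combining the regions.* The argument of the last case, applied to (A.3), gives $QW=O(1)$ for $|r|\ge h'$. For $|r|\le h'$ we have $QV_1=O(R^{12})=o(W)$. Hence $V=1+V_1+W$ satisfies (D3). Since $V\ge cR^2$ and $\tilde y=O_*(1+R)$, both $\tilde\pi$ and $\pi$ have finite variance. ∎

### A.4 PROOF OF THEOREM 1(b)

Here $\rho=1$. For $r\in[1/4,3/4]$, Lemma A.1(ii) gives $z'=T_0(r)z+O_*(1)$ with $T_0(r)\ge5/3$. With probability at least $1-C/|x|$, the error has norm at most $|x|^{1/2}$. For large $|x|$, this implies

$$|x'|\ge\tfrac32|x|,\qquad|r'-r|\le C|x|^{-1/2}.$$

Start with $r\in(1/3,2/3)$ and $|x|$ large. The successive failure probabilities and changes in $r$ are bounded by geometric series with arbitrarily small sums. With probability at least $1/2$, the ratio $r$ therefore stays in $[1/4,3/4]$ and $|x|$ grows by a factor of at least $3/2$ at every sweep. This set of starting points is reached with positive probability, and (T) applies. ∎

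### A.5 PROOF OF THEOREM 1(c)

Here $\rho<1$. Since $\nu(1-\rho)=(1+\rho)\rho(n_1-n_0)$, we have

$$\alpha_*:=\kappa+2=(1-\rho)(\nu+1)\ge1+\rho^2.$$

The condition $\kappa\le0$ is equivalent to $(n_0-1)(n_1-n_0-1)\le1$, which gives the cases listed in the theorem.

*Step 1: Drift near the $x$-axis.* Put $u=1+|y|$ and $M=(1-\rho)x+\rho y$. Fix a small $\eta_0>0$, so that $|M|\asymp|x|$ when $u\le2\eta_0|x|$. For $u\le\eta_0|x|$ and large $|x|$, expansion of (A.1) and (A.2) gives $T=1-(1+\rho)\tilde y/x+O_*(u^2/x^2)$ and $\sigma=\tau+O_*(u/|x|)$. It also gives

$$\begin{aligned}
\varepsilon_1&:=\tilde y+\rho y=\tau\xi_1+O_*(u^2/x^2),\\
\varepsilon_2&:=y'+\rho\tilde y=\sigma\xi_2+\frac{\rho(1+\rho)\tilde y^2-b}{x}+O_*(u^3/x^2).
\end{aligned}$$

Because $x'-y'=x-\tilde y$, we have exactly

$$M'-M=\varepsilon_2-\varepsilon_1,\qquad y'=\rho^2y+\varepsilon_2-\rho\varepsilon_1.$$

Let $v_0=\tau^2/(1-\rho^2)$. We use $b=\nu\tau^2$, $\kappa+1=\nu(1-\rho)-\rho$, and the independence of $\sigma$ and $\xi_2$. Up to errors $O(u^3/|x|)$,

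$$\begin{aligned}
M\,E(M'-M)&=\rho^3(1-\rho^2)(y^2-v_0)-(\kappa+1)\tau^2,\\
E(M'-M)^2&=2\tau^2,\\
Ey'^2-y^2&=-(1-\rho^4)(y^2-v_0).
\end{aligned}$$

For $\alpha>0$ and $B\ge0$, define

$$F_{\alpha,B}(z)=|M|^\alpha+\Big(\frac{\alpha\rho^3}{1+\rho^2}+\frac B{1-\rho^4}\Big)|M|^{\alpha-2}y^2$$

when $u\le2\eta_0|x|$, and put $F_{\alpha,B}=(1+R)^\alpha$ elsewhere. Then $F_{\alpha,B}\asymp(1+R)^\alpha$.

Suppose that $u\le\eta_0|x|$. By Lemma A.1(ii), off an event of negligible probability, the first formula applies at $z'$ and $|M'-M|\le|M|/2$. Also $M'-M=O_*(u)$. Taylor's formula yields

$$QF_{\alpha,B}-F_{\alpha,B}=|M|^{\alpha-2}\big\{\alpha(\alpha-\alpha_*)\tau^2-B(y^2-v_0)+O(u^3/|x|)\big\}.\tag{A.4}$$

For $0<\alpha<\alpha_*$, choose $B>0$ with $Bv_0<\alpha(\alpha_*-\alpha)\tau^2$, and write $F_\alpha=F_{\alpha,B}$. There is then $\eta\in(0,\eta_0)$ such that

$$QF_\alpha-F_\alpha\le-cu^2|x|^{\alpha-2}\qquad\text{for }|r|\le\eta\text{ and large }R.\tag{A.5}$$

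*Step 2: Drift far from the $x$-axis.* Fix $1<h<h'<1/\rho$ and $q=2\alpha_*>2$. Put

$$W(z)=|x-y|^qg(|r|),\qquad g(t)=\{\min(t,H)-h\}_+^N.$$

We claim that $H$ and $N$ can be chosen so that $QW\le\gamma W$ for $|r|\ge h'$ and large $R$.

Gaussian hypercontractivity (Nelson 1973) gives $(E|X|^q)^{2/q}\le(EX)^2+(q-1)\mathrm{var}(X)$ for normal $X$ and $q\ge2$. Moreover,

$$(q-1)\rho^2<2\rho^2(1-\rho)(\nu+1)\le\tfrac8{27}(\nu+1)<\nu.$$

Hence (A.1) implies $(E|\tilde y|^q)^{2/q}\le\gamma y^2+C$. Since $W(z')\le g(H)|x-\tilde y|^q$, the claim holds for $|r|\ge H$ once $H$ is large, whatever $N$ is.

Now consider a sequence with $R\to\infty$ and $r\to r_0$, where $h'\le|r_0|\le H$. Parts (i) and (iii) of Lemma A.1 give

$$\frac{QW}W\to\Big|\frac{1+\rho r_0}{1-r_0}\Big|^q\,\frac{g(\rho^2|r_0|)}{g(|r_0|)}\le C\rho^{2N},$$

where $C$ does not depend on $N$. At $r_0=-1/\rho$, part (i) alone gives the limit zero. Taking $N$ large proves the claim.

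*Step 3: Recurrence and upper bounds.* For $0<\alpha<\alpha_*$, let

$$V=F_\alpha\,\omega+W,\qquad\omega(z)=\big([\,|r|\,]_{\rho\eta}^{h'}\big/(\rho\eta)\big)^{N'}.$$

For $|r|\le h'$, the function $T_0$ is bounded away from zero and infinity. By Lemma A.1(ii), $|r'-\rho^2r|\le\rho(1-\rho)\eta$ off an event of negligible probability. In particular, $QW$ is negligible there. We distinguish three regions, always with $R$ large.

- If $|r|\le\eta$, then $\omega(z')=1$ off that event, and (A.5) gives $QV\le V-cV/R^2$.
- If $\eta\le|r|\le h'$, then $\omega(z')\le\rho^{N'}\omega(z)$ off that event, and $QF_\alpha\le CF_\alpha$. Thus $QV\le V/2$ for large $N'$.
- If $|r|\ge h'$, then $W\asymp R^q$ and $Q(F_\alpha\omega)=O(R^{2\alpha})=o(W)$. Thus $QV\le\gamma V$.

After multiplying $V$ by a constant so that $V\ge1$, we have, outside a compact set,

$$QV\le V-cV/R^2,\qquad V\ge cR^\alpha.\tag{A.6}$$

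Harris recurrence follows from (D1). If $\kappa>0$, take $2<\alpha<\alpha_*$. Then $V/R^2\ge cV^{1-2/\alpha}$, so (D2) applies. Letting $\alpha$ increase to $\alpha_*$ gives all moments of order below $\kappa$ and all rates $o(k^{-t})$ with $t<\kappa/2$.

*Step 4: Nonexistence of the critical moment.* Let $\mathcal D=\{u\le|x|^{1/4}\}$ and $f=F_{\alpha_*,0}-F_{\alpha_*-1/2}$. Far out in $\mathcal D$, we have $f\asymp|x|^{\alpha_*}$, and (A.4) and (A.5) give

$$Qf-f\ge u^2|x|^{\alpha_*-2}\big(c|x|^{-1/2}-C|x|^{-3/4}\big)\ge c|x|^{\alpha_*-5/2}.$$

There we also have $M'-M=O_*(1)$ and $y'=\rho^2y+O_*(1)$. Hence $f(z')-f(z)=O_*(|x|^{\alpha_*-1})$, and leaving $\mathcal D$ has negligible probability. For a large constant $f_0$, the function $G=(f-f_0)_+1_{\mathcal D}$ therefore satisfies

$$QG>G,\qquad E\{G(z')-G(z)\}^2\le C|x|^{2\alpha_*-2}\qquad\text{on }\{G>0\}.$$

For $L\ge1$, let $\varphi(t)=Lt/(L+t)$. For $t,t'\ge0$,

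$$\varphi(t')-\varphi(t)\ge\frac{L^2(t'-t)-L(t'-t)^2}{(L+t)^2}.$$

Suppose that $\tilde\pi$ is a stationary probability distribution for $Q$. The bounded function $Q\varphi(G)-\varphi(G)$ has integral zero and is nonnegative on $\{G=0\}$. Hence

$$\int_{G>0}\frac{L^2(QG-G)}{(L+G)^2}\,d\tilde\pi\le C\int_{G>0}\frac{L|x|^{2\alpha_*-2}}{(L+G)^2}\,d\tilde\pi.$$

As $L\to\infty$, the left side increases to a positive limit, because $\tilde\pi$ has a positive density. The integrand on the right tends to zero and is at most $|x|^{2\alpha_*-2}/(1+G)\le C|x|^\kappa$. Dominated convergence gives a contradiction unless

$$\int_{\mathcal D}|x|^\kappa\,d\tilde\pi=\infty.\tag{A.7}$$

Since $|x|\ge1$ on $\mathcal D$, this is impossible for $\kappa\le0$, and the chain is then null recurrent.

Let $\kappa>0$. Far out in $\mathcal D$, the slope update preserves $x$ and gives $|\tilde y|\le|x|/2$ with probability at least $1/2$. Thus neither $\beta_0-\beta_0^*=x$ nor $\beta_1-\beta_1^*=\tilde y-x$ has a finite moment of order $\kappa$ under $\pi=\tilde\pi P_1$.

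*Step 5: Lower bound on the rate.* By (A.6), $QV\le V+C$ everywhere. The state $z_k$ after $k\ge1$ sweeps therefore has $E\|z_k\|^\alpha\le Ck$. Suppose that the total variation distance is $O(k^{-t})$ for some $t>\kappa/2$. Then

$$\tilde\pi(R>L)\le Ck^{-t}+CkL^{-\alpha}.$$

Taking $k\asymp L^{\alpha/(1+t)}$ bounds this tail by $CL^{-\alpha t/(1+t)}$. For $\alpha$ close to $\kappa+2$, we have $\alpha t/(1+t)>\kappa$, which contradicts (A.7). ∎

### A.6 PROOFS OF THEOREM 2 AND COROLLARY 1

*Part (a).* Suppose that every $|x_i|\ge L\theta^k$ just before coordinate $j$ is updated. Then $N_j-n_j\le(n-n_j)/(1+L^2\theta^{2k})$. By (2.3), the ratio $-x_j'/x_j$ is normal with mean at least $\Lambda$ and variance at most

$$\frac1{n_jL^2\theta^{2k}}+\frac{N_j-n_j}{n_j^2}\le\frac n{m^2L^2\theta^{2k}}.$$

The normal tail bound, summed over the first update at which the ratio falls below $\theta$, gives (3.1).

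Fix $\theta\in(1,(1-p)/p)$, and choose $L$ so large that (3.1) exceeds $1/2$. Every update has variance at least $1/n_j$. One sweep therefore makes all $|x_j|\ge L$ with probability bounded below, uniformly over the state. By Lévy's zero–one law, $\liminf_k\theta^{-k}\min_j|x_j^{(k)}|>0$ almost surely.

On this event $N_j\to n_j$, and the conditional standard deviation of $x_j'/x_j$ decreases geometrically. The normal innovations in sweep $k$ are almost surely $O(k)$, so the stated limit follows.

*Part (b).* Let $\Lambda_j=(1-p_j)/p_j$, so that $\Lambda_j\ge\Lambda_0>1$. Put $h=\min_{j\ge1}(-\delta_j/\delta_0)$. Suppose that $h\ge2\Lambda_0$ and that $|\delta_0|$ is large. By symmetry we may take $\delta_0>0$. Set

$$w=\sum_{j\ge1}p_j\delta_0/|\delta_j|\le(1-p_0)/h\le p_0/2.$$

In the intercept update (2.2), we have $S_1=(p_0-w)/\delta_0+O(\delta_0^{-3})$, while $S_0$ and $S_2$ are $O(\delta_0^{-2})$. Every coordinate is therefore reduced by $\delta_0/(p_0-w)+O_*(1)$. By (2.3), each later update multiplies $\delta_j$ by $-\Lambda_j+O_*(1/\delta_0)$, as long as all coordinates exceed the original $\delta_0$ in absolute value.

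With probability at least $1-C/\delta_0$, the sweep thus gives $|\delta_0'|\ge\Lambda_0\delta_0(1-C\delta_0^{-1/2})$ and

$$h'\ge\Lambda_0\frac{(p_0-w)h+1}{1-p_0+w}\,(1-C\delta_0^{-1/2})\ge h\,(1-C\delta_0^{-1/2}).$$

The last inequality uses $(p_0-w)h+1\ge p_0(h+1)$ and $1-p_0+w\le(1-p_0)(h+1)/h$.

Start with $h>3\Lambda_0$ and $|\delta_0|$ large, and sum geometric series as in Section A.4. With probability at least $1/2$, we have $h\ge2\Lambda_0$ forever and $|\delta_0|$ grows geometrically. Criterion (T) applies.

*Part (c).* As in Section A.2, we may shift the scan cyclically so that the largest group is updated first. Label it 0. By (2.3),

$$Ex_0'^2=1/n_0+x_0^2\{(n/N_0-1)^2+1/n_0-1/N_0\}.$$

The expression in braces is convex in $1/N_0\in[1/n,1/n_0]$. Its endpoint values are $\varrho/n$ and $\varrho^2$, and $\varrho\ge1/n$. Hence $Ex_0'^2\le\varrho^2x_0^2+1/n_0$.

Put $\gamma_0=\varrho+m^{-1/2}$ and $\chi=\min(\gamma_0+2x_0'^2,\,n)$. At the update of a coordinate $j\ge1$, we have $N_j\ge n_0/(1+x_0'^2)$. Given the preceding updates, (2.3) yields $E|x_j'|\le\chi|x_j|+1$. For $0<\epsilon<1$, concavity then gives

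$$E|x_j'|^\epsilon\le\{1+\epsilon(\chi-1)\}|x_j|^\epsilon+1.$$

By (3.2), there is $B>0$ with $2/(1-\varrho^2)<B+2<n_0(1-\gamma_0)$. For small $\epsilon$,

$$\begin{aligned}
E\big[(1+\epsilon Bx_0'^2)\{1+\epsilon(\chi-1)\}\big]
&\le1-\epsilon(1-\gamma_0)+\epsilon(B+2+\epsilon nB)(\varrho^2x_0^2+1/n_0)\\
&\le\gamma(1+\epsilon Bx_0^2).
\end{aligned}$$

Take $\epsilon$ small enough that also $(1+J\epsilon B)\varrho^2<1$. Then

$$V=1+x_0^2+(1+\epsilon Bx_0^2)\sum_{j\ge1}|x_j|^\epsilon$$

satisfies $QV\le\gamma V+C$, and (D3) applies. ∎

*Proof of Corollary 1.* Choose $L$ strictly between $(1-2\bar p)^{-1/2}$ and $\min_j|\beta_j^{(0)}-\mu_j^0|/\sigma_j$. Choose $\theta$ strictly between 1 and $(1-\bar p)L^2/(1+\bar pL^2)$. By the law of large numbers, the conditions of Theorem 2(a) hold with probability tending to one. Since $m^2/n\to\infty$, the bound (3.1) tends to one.

On the event in that bound, the $\delta_j^{(k)}$ alternate in sign and grow by a factor of at least $\theta$. Hence

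$$|\widehat\beta_j-\beta_j^*|\ge\frac{(1-1/\theta)s_jL\theta^K}K,\qquad\widehat\Gamma_{jj}\ge\frac{s_j^2L^2\theta^{2K}}{2(K-1)}.$$

Both bounds tend to infinity in probability. ∎
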